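# A Short Proof of the Decode-and-Forward Optimality Condition for a Vector Gaussian Parallel Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian network in which a multi-antenna source reaches a multi-antenna destination through two full-duplex single-antenna relays, with no direct link. Kim and Chung showed that Decode-and-Forward (DF) achieves the capacity, and meets their cut-set bound, if the dirty paper region of the first hop contains a maximum sum-rate triple of the second hop. We give a shorter proof, built on Fano's inequality, one Gaussian convolution and one $2\times2$ determinant. The only coding theorem it quotes is the achievability of the dirty paper region, which the original proof also quotes. For completeness, we derive their two limits at high relay power: for Amplify-and-Forward (AF) when the second-hop matrix has rank two, and for Compress-and-Forward (CF) when both of its columns are nonzero.

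## I. Introduction

Exact capacity results for relay networks usually come from finding a regime in which a coding scheme meets a cut-set bound. Cover and El Gamal [2] found such regimes for a single relay, and Schein [3] studied two relays in parallel. Bounds tighter than the cut-set bound are known when the first hop [4], [5] or the second hop [6] consists of noiseless links. In [1], Kim and Chung considered Gaussian hops with several antennas at the source and at the destination. Their capacity theorem [1, Theorem 5] states that DF is optimal if the first hop supports a triple of private and common rates that maximizes the sum-rate of the second hop.

Their proof evaluates four cuts of the network and specializes the coding theorem for the multiple access channel (MAC) with common information. It then finds the best relay correlation from the Karush–Kuhn–Tucker conditions and parametrizes the optimal face of the MAC region. Finally, it compares the cuts in two cases, omitting the verification in the second. We know of no other published proof.

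This paper proves the same theorem with three simplifications.

- The capacity converse uses only the cut at the destination, and needs no network cut-set theorem.
- The relay signals are described by their total covariance $\mathbf Q$ and its private part $\mathbf D$. One convolution of Gaussian densities then handles every decoding error, so no MAC theorem is quoted and the optimal face need not be determined.
- The comparison with the other cuts follows from $\mathbf D\preceq\mathbf Q$, with no case distinction.

The tools are classical, and the contribution is the shorter argument. The superposition codebook goes back to Slepian and Wolf [7]. The error estimate combines the random coding union bound [8] with Markov's inequality, in the manner of Shannon [9]; see [10] for a MAC version. The cut at the destination is also used alone in [4], for scalar relays fed by sufficiently fast noiseless links. Its value here is a capacity under per-antenna power constraints, a quantity studied in general in [11]. The fact that the relevant determinant is quadratic in the correlation is already noted in [1].

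Section II fixes the model, and Section III gives the converse. Section IV proves the DF theorem. Sections V and VI treat AF and CF, and Section VII concludes.

## II. System Model

The two relays and the destination observe

$$
y_i=\mathbf g_i\mathbf x_s+z_i\quad(i=1,2),\qquad \mathbf y_d=\mathbf h_1x_1+\mathbf h_2x_2+\mathbf z_d,
$$

where

- $\mathbf x_s\in\mathbb C^M$ is the source input, and $x_i\in\mathbb C$ is the input of relay $i$;
- the expected powers of these inputs, averaged over the block, are at most $P_s,P_1,P_2>0$;
- $\mathbf g_1,\mathbf g_2$ are the rows of $\mathbf G\in\mathbb C^{2\times M}$, and $\mathbf h_1,\mathbf h_2$ are the columns of $\mathbf H\in\mathbb C^{N\times2}$;
- all noise components are independent $\mathcal{CN}(0,1)$ variables, independent over time and of the messages.

Logarithms are to base 2. We write $\mathbf A\preceq\mathbf B$ when $\mathbf B-\mathbf A$ is positive semidefinite, and $\mathbf Q_s$ always ranges over matrices with $\mathbf Q_s\succeq0$ and $\operatorname{tr}\mathbf Q_s\le P_s$.

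**Definition 1.** In a network code, the source encodes a uniform message, each relay sends a function of its past observations, and the destination estimates the message. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish.

**Definition 2.** Let $m_1,m_2,m_c$ be independent uniform messages. On the first hop, the source knows all three and relay $i$ must recover $(m_i,m_c)$. On the second hop, relay $i$ knows $(m_i,m_c)$ and the destination must recover all three. A triple $(R_1,R_2,R_c)\ge0$ is *achievable on a hop* if, for each $\theta\in(0,1)$, there are codes of length $n$ with $\lfloor2^{n\theta R_k}\rfloor$ values of $m_k$, $k\in\{1,2,c\}$, whose error probability vanishes as $n\to\infty$.

## III. Capacity Upper Bound

Every converse statement below is an instance of the usual point-to-point bound.

**Lemma 1 (Gaussian converse).** *Let $\mathbf y_t=\mathbf F\mathbf x_t+\mathbf z_t$ for $1\le t\le n$, where the $\mathbf z_t$ are i.i.d. $\mathcal{CN}(0,\mathbf I)$ and independent of $(w,\mathbf x^n)$. Suppose that $\bar{\mathbf Q}=\frac1n\sum_t\mathbb E[\mathbf x_t\mathbf x_t^\dagger]$ stays in a compact set $\mathcal Q$ of covariance matrices. If a uniform message $w$ of rate $R$ can be recovered from $\mathbf y^n$ and independent randomness with error probability $\epsilon_n\to0$, then*

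$$
R\le\max_{\mathbf Q\in\mathcal Q}\log\det(\mathbf I+\mathbf F\mathbf Q\mathbf F^\dagger).
$$

*Proof.* Fano's inequality, the maximum entropy property of the Gaussian distribution, and concavity of $\log\det$ give

$$
(1-\epsilon_n)nR-1\le I(w;\mathbf y^n)\le h(\mathbf y^n)-h(\mathbf z^n)\le n\log\det(\mathbf I+\mathbf F\bar{\mathbf Q}\mathbf F^\dagger).
$$

Divide by $n$ and let $n\to\infty$. ∎

Define

$$
R^*=\max_{\mathbf Q\succeq0,\;Q_{11}\le P_1,\;Q_{22}\le P_2}\log\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger),\qquad
U_0=\max_{\mathbf Q_s}\log\det(\mathbf I+\mathbf G\mathbf Q_s\mathbf G^\dagger).
$$

The relay inputs are independent of the destination noise, so Lemma 1 applies with $\mathbf F=\mathbf H$. It also applies with $\mathbf F=\mathbf G$, because $\mathbf y_d^n$ is a function of $(y_1^n,y_2^n)$ and independent noise. Hence

$$
C\le\min(R^*,U_0).\tag{1}
$$

To state the full theorem we also need the expression in [1, Theorem 1]. Choose $\omega$ with $|\omega|=1$ and $\mathbf h_1^\dagger\mathbf h_2=\omega|\mathbf h_1^\dagger\mathbf h_2|$. For $0\le r\le1$, put

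$$
\mathbf Q(r)=\begin{bmatrix}P_1&r\omega\sqrt{P_1P_2}\\ r\bar\omega\sqrt{P_1P_2}&P_2\end{bmatrix},\qquad f(r)=\det(\mathbf I+\mathbf H\mathbf Q(r)\mathbf H^\dagger).
$$

The expression is $U=\min(U_0,U_1,U_2)$, where, for $\{i,j\}=\{1,2\}$,

$$
U_i=\max_{0\le r\le1}\min\Big\{\log f(r),\ \log\big(1+(1-r^2)P_i\|\mathbf h_i\|^2\big)+\log\big(1+P_s\|\mathbf g_j\|^2\big)\Big\}.\tag{2}
$$

We use $U$ only as a formula, and do not assume that it bounds $C$.

## IV. Decode-and-Forward (DF)

### A. The Second Hop: MAC with Common Information

Let $Q_{11}=P_1$ and $Q_{22}=P_2$, and let $\mathbf D$ be diagonal with $0\preceq\mathbf D\preceq\mathbf Q$. Let $\mathcal R(\mathbf D,\mathbf Q)$ be the set of nonnegative triples satisfying

$$
\begin{aligned}
R_i&\le\log(1+D_{ii}\|\mathbf h_i\|^2),\qquad i=1,2,\\
R_1+R_2&\le\log\det(\mathbf I+\mathbf H\mathbf D\mathbf H^\dagger),\\
R_1+R_2+R_c&\le\log\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger).
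\end{aligned}\tag{3}
$$

Let $\mathcal R_{MAC}$ be the union of these sets. This is the region of [1], whose parameters $\alpha,\beta\in[0,1]$ and $|\gamma|\le1$ correspond to

$$
\mathbf D=\operatorname{diag}\big((1-\alpha)P_1,(1-\beta)P_2\big),\qquad Q_{12}=\gamma\sqrt{\alpha\beta P_1P_2}.\tag{4}
$$

**Lemma 2 (Second-hop coding).** *Every triple in $\mathcal R_{MAC}$ is achievable on the second hop.*

*Proof.* Fix a triple in $\mathcal R(\mathbf D,\mathbf Q)$ and $\theta\in(0,1)$. Draw independent sequences $\mathbf u(m_c)$, $v_1(m_1,m_c)$, $v_2(m_2,m_c)$ of length $n$. The letters of $\mathbf u$ are i.i.d. $\mathcal{CN}(0,\theta(\mathbf Q-\mathbf D))$, and those of $v_i$ are i.i.d. $\mathcal{CN}(0,\theta D_{ii})$. For $m=(m_1,m_2,m_c)$, relay $i$ sends row $i$ of

$$
\mathbf x(m)=\mathbf u(m_c)+\begin{bmatrix}v_1(m_1,m_c)\\ v_2(m_2,m_c)\end{bmatrix}.
$$

The destination receives $\mathbf y=\mathbf H\mathbf x(m)+\mathbf z$ and chooses the triple $m'$ for which $\mathbf H\mathbf x(m')$ is closest to $\mathbf y$ in Euclidean distance.

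The wrong triples $m'$ fall into four classes. Each class has at most $2^{n\theta T}$ members. Passing from $m$ to $m'$ replaces a part of the codeword, of per-letter covariance $\theta\boldsymbol\Sigma$, by an independent copy:

| Messages that differ | $T$ | $\boldsymbol\Sigma$ |
|---|---|---|
| $m_1$ only | $R_1$ | $\operatorname{diag}(D_{11},0)$ |
| $m_2$ only | $R_2$ | $\operatorname{diag}(0,D_{22})$ |
| $m_1$ and $m_2$ only | $R_1+R_2$ | $\mathbf D$ |
| $m_c$, and possibly others | $R_1+R_2+R_c$ | $\mathbf Q$ |

Fix a class and put $\mathbf S=\mathbf H\boldsymbol\Sigma\mathbf H^\dagger$. Condition (3) says that $T\le\log\det(\mathbf I+\mathbf S)$. If $T=0$, the class is empty. Otherwise $\mathbf S\ne0$, and strict concavity of the logarithm gives

$$
\theta T<\log\det(\mathbf I+\theta\mathbf S).\tag{5}
$$

Let $\mathbf b$ be $\mathbf H$ times the replaced part of $\mathbf x(m)$. For each $m'$ in the class,

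$$
\mathbf y-\mathbf H\mathbf x(m')=\mathbf b+\mathbf z-\mathbf b',
$$

where $\mathbf b,\mathbf b',\mathbf z$ are independent and $\mathbf b,\mathbf b'$ have i.i.d. $\mathcal{CN}(0,\theta\mathbf S)$ letters. Write $\varphi_{\mathbf K}$ for the density of $n$ i.i.d. $\mathcal{CN}(0,\mathbf K)$ letters. The decoder can choose $m'$ only if $\varphi_{\mathbf I}(\mathbf b+\mathbf z-\mathbf b')\ge\varphi_{\mathbf I}(\mathbf z)$. Averaging the left side over $\mathbf b'$ is a convolution of Gaussians, and gives $\varphi_{\mathbf I+\theta\mathbf S}(\mathbf b+\mathbf z)$. By Markov's inequality and the union bound,

$$
\Pr\{\text{error in this class}\mid\mathbf b,\mathbf z\}\le\min\left\{1,\ 2^{n\theta T}\,\frac{\varphi_{\mathbf I+\theta\mathbf S}(\mathbf b+\mathbf z)}{\varphi_{\mathbf I}(\mathbf z)}\right\}.\tag{6}
$$

Each density is evaluated at a sample from itself. By the law of large numbers, $\frac1n\log$ of the ratio therefore tends in probability to $-\log\det(\mathbf I+\theta\mathbf S)$. By (5) and bounded convergence, the expectation of (6) tends to zero.

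Finally, let relay $i$ stay silent whenever its codeword has energy above $nP_i$. Its letters have variance $\theta P_i$, so this event has vanishing probability. The error probability averaged over codebooks thus vanishes, and some codebook does at least as well as the average. ∎

We next evaluate $R^*$. Put $\kappa=\sqrt{P_1P_2}\,|\mathbf h_1^\dagger\mathbf h_2|$ and $d=P_1P_2\det(\mathbf H^\dagger\mathbf H)\ge0$.

**Lemma 3 (Optimal correlation).** *If $\mathbf Q\succeq0$ and $Q_{ii}\le P_i$ for $i=1,2$, then $r=|Q_{12}|/\sqrt{P_1P_2}$ lies in $[0,1]$ and*

$$
\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger)\le f(r)=1+P_1\|\mathbf h_1\|^2+P_2\|\mathbf h_2\|^2+2\kappa r+d(1-r^2).\tag{7}
$$

*Consequently $R^*=\log f(\rho)$, where $\rho=\min(\kappa/d,1)$ if $d>0$, and $\rho=1$ if $d=0$.*

*Proof.* We have $|Q_{12}|^2\le Q_{11}Q_{22}\le P_1P_2$. The determinant equals that of the $2\times2$ matrix $\mathbf I+\mathbf Q\mathbf H^\dagger\mathbf H$, namely

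$$
1+Q_{11}\|\mathbf h_1\|^2+Q_{22}\|\mathbf h_2\|^2+2\operatorname{Re}(Q_{12}\mathbf h_2^\dagger\mathbf h_1)+(Q_{11}Q_{22}-|Q_{12}|^2)\det(\mathbf H^\dagger\mathbf H).
$$

Bounding term by term gives (7), with equality at $\mathbf Q=\mathbf Q(r)$. Since $f'(r)=2(\kappa-dr)$, the maximum on $[0,1]$ is attained at $\rho$. ∎

The subregion $\mathcal R_{sub}$ of [1] consists of the triples of sum $R^*$ in the sets $\mathcal R(\mathbf D,\mathbf Q(\rho))$. Here $\mathbf D$ is as in (4), with $\rho^2\le\alpha\le1$ and $\beta=\rho^2/\alpha$ (or $\beta=0$ if $\rho=0$). Since $\alpha\beta=\rho^2$, we have $\mathbf D\preceq\mathbf Q(\rho)$, and so $\mathcal R_{sub}\subseteq\mathcal R_{MAC}$.

### B. The First Hop: Broadcast Channel with Common Information

Let $\mathcal R_{BC}$ be the convex hull of the nonnegative triples satisfying

$$
\begin{gathered}
R_i\le\log(1+\mathbf g_i\mathbf Q_i\mathbf g_i^\dagger),\qquad
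R_j\le\log\Big(1+\frac{\mathbf g_j\mathbf Q_j\mathbf g_j^\dagger}{1+\mathbf g_j\mathbf Q_i\mathbf g_j^\dagger}\Big),\\
R_c\le\min_{k=1,2}\log\Big(1+\frac{\mathbf g_k\mathbf Q_c\mathbf g_k^\dagger}{1+\mathbf g_k(\mathbf Q_1+\mathbf Q_2)\mathbf g_k^\dagger}\Big)
\end{gathered}
$$

for some ordering $\{i,j\}=\{1,2\}$ and some $\mathbf Q_1,\mathbf Q_2,\mathbf Q_c\succeq0$ of total trace at most $P_s$. Like [1], we quote the following result, which rests on Costa's dirty paper coding [12].

**Fact (Jindal and Goldsmith [13]; see also [14, Theorem 1]).** *Every triple in $\mathcal R_{BC}$ is achievable on the first hop.*

### C. Achievable Rate by DF

Let $R_{DF}$ be the supremum of $R_1+R_2+R_c$ over $\mathcal R_{BC}\cap\mathcal R_{MAC}$. The next theorem contains [1, Theorem 5].

**Theorem 1 (Optimality condition of DF).** *Suppose that $\mathcal R_{BC}\cap\mathcal R_{MAC}$ contains a triple with sum $R^*$. This holds, in particular, if $\mathcal R_{BC}$ meets $\mathcal R_{sub}$. Then*

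$$
C=R_{DF}=U=R^*=\log f(\rho).
$$

*Proof.* Let $(R_1,R_2,R_c)\in\mathcal R_{BC}\cap\mathcal R(\mathbf D,\mathbf Q)$ have sum $R^*$. By (3), no triple in $\mathcal R_{MAC}$ has a larger sum, so $R_{DF}=R^*$.

*Capacity.* Fix $\theta\in(0,1)$, and take codes of length $n$ for the two hops from the Fact and Lemma 2. Send $L$ message triples in $L+1$ blocks, each relay forwarding what it decoded in the preceding block. The error probability is at most $L$ times the sum of the error probabilities of the two codes, so it vanishes as $n\to\infty$. Thus $C\ge\theta R^*L/(L+1)$. Letting $L\to\infty$ and $\theta\to1$, and using (1), we obtain $C=R^*\le U_0$.

*The other cuts.* It remains to show that $U_1=U_2=R^*$. Both are at most $R^*$ by (2). Put $r=|Q_{12}|/\sqrt{P_1P_2}$. Then (3) and (7) give $R^*\le\log f(r)$. Since $\mathbf Q-\mathbf D\succeq0$ and $\mathbf D\succeq0$,

$$
r^2P_1P_2\le(P_1-D_{11})(P_2-D_{22})\le(P_1-D_{11})P_2,
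$$

so $D_{11}\le(1-r^2)P_1$. Relay 2 decodes $(m_2,m_c)$, so Lemma 1 with $\mathbf F=\mathbf g_2$ gives $R_2+R_c\le\log(1+P_s\|\mathbf g_2\|^2)$. Adding the bound on $R_1$ from (3),

$$
R^*=R_1+(R_2+R_c)\le\log\big(1+(1-r^2)P_1\|\mathbf h_1\|^2\big)+\log\big(1+P_s\|\mathbf g_2\|^2\big).
$$

At this $r$, both terms of the minimum in (2) are at least $R^*$. Hence $U_1=R^*$, and $U_2=R^*$ by symmetry. ∎

**Example 1 (Low relay power).** Suppose that $R^*\le\log(1+P_s\|\mathbf g_i\|^2/M)$ for $i=1,2$. Taking $\mathbf Q_c=(P_s/M)\mathbf I$, $\mathbf Q_1=\mathbf Q_2=0$, $\mathbf D=0$ and $\mathbf Q=\mathbf Q(\rho)$ shows that $(0,0,R^*)$ lies in both regions. If $\mathbf g_1,\mathbf g_2\ne0$, the theorem therefore applies at all sufficiently small relay powers.

## V. Amplify-and-Forward (AF)

This section and the next cover the two limits in [1, Theorems 6 and 8], whose original proofs are already short. Let $P_1=P_2=P$ and $\mathbf K=\mathbf G\mathbf Q_s\mathbf G^\dagger$. Both limits are governed by

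$$
J(\boldsymbol\Delta)=\log\frac{\det(\mathbf I+\boldsymbol\Delta+\mathbf K)}{\det(\mathbf I+\boldsymbol\Delta)},\qquad\boldsymbol\Delta\succeq0,
$$

the rate at which the two relays could jointly receive with extra noise of covariance $\boldsymbol\Delta$. This function is continuous, and $J(\boldsymbol\Delta)\le J(0)\le U_0$ because $(\mathbf I+\boldsymbol\Delta)^{-1}\preceq\mathbf I$.

The AF rate $R_{AF}$ is the maximum of

$$
\log\frac{\det\big(\mathbf I+\mathbf H\mathbf A(\mathbf I+\mathbf K)\mathbf A^\dagger\mathbf H^\dagger\big)}{\det(\mathbf I+\mathbf H\mathbf A\mathbf A^\dagger\mathbf H^\dagger)}\tag{8}
$$

over $\mathbf Q_s$ and diagonal $\mathbf A$ with $|A_{ii}|^2(1+K_{ii})\le P$.

**Theorem 2 (Asymptotic optimality of AF).** *If $\mathbf H$ has rank two, then $R_{AF}\to U_0$ as $P\to\infty$.*

*Proof.* Expression (8) is $I(\mathbf x_s;\mathbf y_d)$ for a Gaussian input, so it is at most $U_0$ by data processing. Choose $\mathbf Q_s$ with $J(0)=U_0$, and take $\mathbf A=a\mathbf I$ with $a^2=P/(1+\operatorname{tr}\mathbf K)$. The identity $\det(\mathbf I+\mathbf X\mathbf Y)=\det(\mathbf I+\mathbf Y\mathbf X)$ turns (8) into $J\big((a^2\mathbf H^\dagger\mathbf H)^{-1}\big)$, which tends to $J(0)$. ∎

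## VI. Compress-and-Forward (CF)

The quantity $R_{CF}$ of [1] is the supremum of $J(\boldsymbol\Delta)$ over $\mathbf Q_s$ and $\boldsymbol\Delta=\operatorname{diag}(\delta_1,\delta_2)$ with $\delta_1,\delta_2>0$, subject to

$$
\begin{aligned}
\det(\mathbf I+\boldsymbol\Delta+\mathbf K)&\le\delta_i(1+\delta_j+K_{jj})(1+P\|\mathbf h_i\|^2),\qquad\{i,j\}=\{1,2\},\\
\det(\mathbf I+\boldsymbol\Delta+\mathbf K)&\le\delta_1\delta_2\det(\mathbf I+P\mathbf H\mathbf H^\dagger).
\end{aligned}\tag{9}
$$

The next theorem concerns this expression. Its achievability is a separate statement [1, Theorem 7], which we neither use nor reprove.

**Theorem 3 (Asymptotic optimality of CF).** *If $\mathbf h_1,\mathbf h_2\ne0$, then $R_{CF}\to U_0$ as $P\to\infty$, whether $\mathbf H$ has rank one or two.*

*Proof.* We have $R_{CF}\le U_0$. Choose $\mathbf Q_s$ with $J(0)=U_0$ and fix $\boldsymbol\Delta=\delta\mathbf I$. The left sides of (9) do not depend on $P$, while the right sides tend to infinity. Hence $\liminf R_{CF}\ge J(\delta\mathbf I)$. Now let $\delta\to0$. ∎

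**Remark 1.** The assumption $\mathbf h_i\ne0$ is implicit in [1] and cannot be dropped. Since $|K_{12}|^2\le K_{11}K_{22}$, the left side of (9) is at least $(1+\delta_i)(1+\delta_j+K_{jj})$. The constraints therefore have no solution when $\mathbf h_i=0$.

## VII. Conclusion

When the first hop supports a maximum sum-rate triple of the second hop, the capacity follows from a point-to-point converse and a minimum-distance decoder. The relation $\mathbf D\preceq\mathbf Q$ then shows that the remaining cuts are no smaller. The proof uses the dirty paper region only through its achievability. We make no claim about the capacity at finite relay power when the condition of Theorem 1 fails, beyond the bound (1).
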